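# A Worst-Case Study of Lookahead and Clique Size in Minimum Entropy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum entropy search learns a decomposable Markov network by starting from the empty graph and greedily adding links. It has been argued that the entropy metric resists superfluous links. In this paper, we study how large the cliques built by the search can be when the domain model itself has small cliques. We assume exact marginals and impose no bound on clique size. Our models have $n$ binary variables, are strictly positive, and are faithful to a chordal graph.

We show that a single-link search with no threshold on the entropy decrement can return the complete graph on a second-order Markov chain. With a lookahead of $k$ links, the search can build a clique of size $n-k-3$ on a model of treewidth 2, and one of size $\lfloor (n-k-2)/2\rfloor$ on a second-order Markov chain. These two cliques are built even if links may be deleted and each link is charged a sufficiently small inverse-polynomial threshold.

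Finally, we consider treewidth $w\ge4$ and a search that only adds links and has no threshold. A lookahead of $wn$ links always recovers the true graph. With a lookahead of $k$ links, the search can return a clique of size $\Omega(n-k/w)$ whenever $n-k/w$ exceeds a constant multiple of $w$. For fixed $w$, a guarantee of sublinear cliques therefore requires a lookahead of $(1-o(1))wn$ links.

**Keywords:** Markov networks, decomposable models, greedy search, lookahead, lower bounds.

## 1 Introduction

A decomposable Markov network (DMN) represents a joint distribution by its marginals on the cliques of a chordal graph. The cost of storing the network, and of inference with it, is exponential in the size of the largest clique. A learning algorithm should therefore keep cliques small whenever the domain allows it.

Chow and Liu [5] showed that greedy addition of links finds an optimal tree. Xiang, Wong and Cercone [18] analyzed the corresponding search over chordal graphs. They found that pseudo-independent models escape a single-link search, and proposed looking ahead by several links. Hu and Xiang [13] refined the order in which lookahead depths are tried. Giudici and Green [10] and Deshpande et al. [6] characterized the links that can be added without losing chordality. Forward selection of this kind is now used on large problems [17, 14].

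Less is known about the superfluous links added on the way. Auvray and Wehenkel [1] studied hill climbing with additions and deletions. Their guarantee, that the final graph is inclusion-optimal, does not bound the graphs visited before it. For Bayesian networks, Chickering and Meek [4] bounded the cost of the deletion phase of greedy search and left the design of an efficient addition phase open. For greedy selection of the neighbors of one variable, Netrapalli et al. [16] showed that a non-neighbor can be chosen. Bresler [3] bounded the number of such choices for Ising models with bounded degree and with couplings bounded above and below. We know of no earlier lower bound on the cliques built by minimum entropy search.

Xiang et al. [18] asked whether one superfluous link can lead the search all the way to the complete graph, and argued that such an outcome is rare. Two questions follow. Can that argument be made into a guarantee for well-behaved models? If not, how much lookahead provides one?

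In this paper we answer the first question negatively. The search can return the complete graph on a second-order Markov chain. We answer the second up to a factor $1+o(1)$ for each fixed treewidth $w\ge4$, for the search that only adds links and has no threshold. The lookahead must be nearly as large as the number of links that a graph of treewidth $w$ can have. For treewidth 2 and 3, we determine the required lookahead up to a constant factor. None of our models contains a pseudo-independent submodel. The failures occur because chordality can make a true link too expensive to add in one pass.

Section 2 gives the terminology. In Section 3, we estimate entropy decrements in weakly coupled models. Section 4 treats the single-link search, and Section 5 the multi-link search on models of treewidth 2. In Section 6, we determine the lookahead needed at larger treewidth. Section 7 discusses the scope of the results.

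## 2 Background and Terminology

### 2.1 Graphs and entropy

Let $N$ be a set of $n$ variables with values $\pm1$. We identify a graph on $N$ with its set of links, and write $G[X]$ for the subgraph induced by $X$. The *treewidth* of a graph is the least $w$ such that some chordal supergraph has no clique larger than $w+1$. It does not increase when links are deleted or contracted.

We use three standard facts about chordal graphs (see, e.g., [11]).

- Chordality is preserved by taking an induced subgraph, by contracting a connected set of nodes, and by linking one node to all others.
- A cycle of length $m$ in a chordal graph has at least $m-3$ chords.
- For $n>w$, the maximum number of links in a chordal graph of treewidth at most $w$ is $wn-w(w+1)/2$.

For a chordal graph $G$, let $H(G)=\sum_i H(C_i)-\sum_j H(S_j)$, where $C_i$ and $S_j$ are the cliques and sepsets of a junction forest. Logarithms are natural. The value is unchanged if the forest also contains complete sets that are not maximal. The difference $H(G)-H(N)$ is the cross entropy between the domain model and its projection on $G$. It is zero exactly when $G$ is an I-map [18].

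Let $a,b$ be nonadjacent in a chordal graph $G$, and let $S$ be their set of common neighbors. Adding $(a,b)$ preserves chordality iff $S$ separates $a$ from $b$ in $G$. In that case $H(G)$ decreases by the conditional mutual information $I(a;b\mid S)$ [6, 10]. We call this operation an *addition* with *separator* $S$. If $G\subseteq G'$ are chordal, some sequence of additions leads from $G$ to $G'$ [9].

### 2.2 Domain models

A *ferromagnetic model* on a graph $G^*$ is a distribution

$$P(x)\propto\exp\Big(\sum_{(a,b)\in G^*}J_{ab}x_ax_b\Big)$$

with all couplings $J_{ab}>0$. It is strictly positive and totally positive of order two. It is therefore *faithful* to $G^*$: conditional independence coincides with separation in $G^*$ [7, Section 6]. In particular, its I-maps are the supergraphs of $G^*$. Linked variables are dependent given any set of other variables, so no submodel is pseudo-independent. In all our examples $G^*$ is chordal.

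The *chain graph* links $i,j\in\{1,\dots,n\}$ when $1\le|i-j|\le2$. It is chordal, with treewidth 2 and degree at most 4. A model on it is a second-order Markov chain, not necessarily homogeneous.

### 2.3 Search procedures

Fix a *threshold* $\delta\ge0$, and give $G$ the *score* $H(G)+\delta|G|$.

A *forward pass* with *budget* $j$ selects a graph of least score among the chordal graphs obtained from the current one by adding at most $j$ links. A *two-way pass* allows at most $j$ changes, each of which adds or deletes a link. Ties are broken first in favor of fewer links, then in favor of the current graph, and then arbitrarily.

A search starts from the empty graph and halts when a pass changes nothing. It has *lookahead at most $k$* if all its budgets lie between 1 and $k$. The *$k$-link search* is the forward search with $\delta=0$ and all budgets equal to $k$. The algorithms of [18, 13] begin with single-link passes and never delete a link.

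## 3 Entropy Decrements under Weak Coupling

This section reduces comparisons of entropies to comparisons of path lengths. The underlying idea is the high-temperature expansion of statistical physics (see, e.g., [8]).

Give each link $e$ of $G^*$ a positive integer *length* $\ell(e)$ and a *weight* $\omega_e\in(0,1]$, and set $J_e=\omega_e\varepsilon^{\ell(e)}$. Weights are 1 unless stated otherwise. The length of a path is the sum of the lengths of its links, and its weight is the product of their weights.

Consider an addition of $(a,b)$ with separator $S$. Its *order* $d$ is the least length of a path from $a$ to $b$ in $G^*$ that avoids $S$. Let $\sigma$ be the total weight of all such paths of length $d$. If there is no such path, then $d=\infty$ and the entropy decrement is zero. Since $S$ separates $a$ from $b$ in the current graph, we have the following observation.

**(O)** Every path from $a$ to $b$ in $G^*$ that avoids $S$ uses a link missing from the current graph.

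Lemma 1 says that, for small $\varepsilon$, an addition of smaller order gives a larger decrement.

**Lemma 1** *For an addition of finite order $d$, we have $I(a;b\mid S)=\frac12\sigma^2\varepsilon^{2d}+O(\varepsilon^{2d+1})$ as $\varepsilon\to0$.*

Proof:

Fix a configuration of $S$, and let $c$ be the conditional covariance of $x_a$ and $x_b$. It is an analytic function of the couplings near zero. It vanishes whenever the links with nonzero coupling contain no path from $a$ to $b$ avoiding $S$. Hence every monomial in its Taylor series involves all the links of some such path.

If only the links of one such path have nonzero couplings, then $c=\prod\tanh J_e$ over that path. The monomial $\prod J_e$ of the path thus has coefficient 1. It follows that $c=\sigma\varepsilon^d+O(\varepsilon^{d+1})$.

The conditional distribution of $(x_a,x_b)$ is the product of its marginals plus $c\,x_ax_b/4$. Each value of that product is $1/4+O(\varepsilon)$. Expanding the logarithm, the mutual information is $\frac12c^2(1+O(\varepsilon))$. We now average over the configurations of $S$. □

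Lemma 2 shows that an inverse-polynomial $\varepsilon$ suffices when only small orders matter.

**Lemma 2** *Let $0<\varepsilon\le(5n^2)^{-16}$, and let $D\in\{1,\dots,6\}$. Suppose a sequence of additions, all of order at least $D$, leads from $G$ to $G'$. Then*

$$H(G)-H(G')=\frac{\varepsilon^{2D}}2\Big(\sum\sigma^2+\rho\Big),\qquad|\rho|\le\frac1{30n^4},$$

*where the sum is over the additions of order exactly $D$.*

Proof:

Let $\varepsilon$ range over the complex disc of radius $R=1/(5n^2)$. There $\sum|J_e|\le1/10$, so every exponential in the definition of $P$ is within $0.11$ of 1. Each configuration of a set $X$ therefore has probability $2^{-|X|}(1+\xi)$ with $|\xi|<1/4$.

The quantity $H(X)-|X|\log2$ is the average of $-(1+\xi)\log(1+\xi)$. It is thus analytic on the disc, with modulus below $1/2$. A conditional mutual information is a signed sum of four such quantities. By Cauchy's estimate, its Taylor coefficient of degree $i$ is at most $2R^{-i}$ in modulus.

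By Lemma 1, the Taylor polynomial of degree $2D$ is $\frac12\sigma^2\varepsilon^{2D}$ for an addition of order $D$, and zero for an addition of larger order. For $\varepsilon$ as in the statement, the remainder is at most

$$4(\varepsilon/R)^{2D+1}\le4(5n^2)^{-3}\varepsilon^{2D}.$$

There are fewer than $n^2/2$ additions, so $|\rho|\le4/(125n^4)$. □

## 4 Can a Single-Link Search End in the Complete Graph?

Theorem 3 shows that it can. The search first learns a path through all the variables. The strongest missing link then joins the two ends of this path. The search reaches it by linking one end to every other node, and the same situation recurs on the remaining nodes.

**Theorem 3** *For every $n\ge4$, there is a ferromagnetic model on the chain graph on which the 1-link search returns the complete graph. Every pass has a unique best link, and this link strictly decreases the entropy.*

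Proof:

The links $(i,i+2)$ and the link $(n-1,n)$ form a path $1,3,5,\dots,6,4,2$ through all nodes. Give $(i,i+2)$ length $n-i$, and give $(n-1,n)$ length 1. These lengths are distinct, and their sum is less than $n^2$. For $i\le n-2$, call $(i,i+1)$ *rung $i$*, and give it length $in^2$.

We show that in each pass one addition has finite order strictly less than that of all others. By Lemma 1, the search selects these additions once $\varepsilon$ is small enough.

While the current graph is a proper subgraph of the path, the shortest missing path link can be added. By (O), it has strictly least order. So the first $n-1$ passes build the path.

For $j\le n-2$, let $R_j$ be the part of the path on $\{j,\dots,n\}$. List its nodes in order as $y_1=j,\ y_2=j+2,\ \dots,\ y_s=j+1$, and let $\lambda$ be its length. For an interior node $v$, let $\tau(v)$ be the total length of the two links of $R_j$ at $v$. We have $\tau(v)=2(n-v)+2$ for $v<n$, and $\tau(n)=3$. Hence $y_2$ is the unique maximizer of $\tau$.

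We claim that the search proceeds in rounds $j=1,\dots,n-2$, and that round $j$ links $y_1$ to $y_3,\dots,y_s$ in this order. Suppose that nodes $1,\dots,j-1$ are linked to all nodes. Suppose also that the other links are those of $R_j$ and the links $(y_1,y_i)$ for $2\le i\le p$, where $2\le p<s$.

Every separator contains $1,\dots,j-1$. Since $R_j$ is connected, it also contains a node of $R_j$. A path avoiding it can use only links of $R_j$ and rungs $j,j+1,\dots$. By (O) it uses a rung, and if it uses a rung after $j$ its length is at least $(j+1)n^2$. There are three cases.

1. The new link has $y_1$ as an end. It is then $(y_1,y_{p+1})$, a legal addition with separator $\{1,\dots,j-1,y_p\}$. The path $y_1,y_s,y_{s-1},\dots,y_{p+1}$ shows that its order is at most $jn^2+\lambda-\tau(y_2)$.
2. The separator contains $y_1$. Rung $j$ cannot be used, so the order is at least $(j+1)n^2$.
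3. Neither of the above holds. The new link is then $(y_{i-1},y_{i+1})$ for some $i\ge3$, and the separator contains $y_i$. The only available path without a later rung goes around the cycle formed by $R_j$ and rung $j$. The order is $jn^2+\lambda-\tau(y_i)$.

Case 1 has strictly least order, which proves the claim. After round $n-2$ the graph is complete. □

Treewidth 2 is the least for which this can happen, by the argument of Chow and Liu [5]. Suppose that the model is faithful to a forest $G^*$ containing the current graph. An addition within a component has zero decrement. An addition of $(a,b)$ between components has decrement $I(a;b)$. If this is positive, the path from $a$ to $b$ in $G^*$ contains a missing link $(u,v)$. By data processing and faithfulness, $I(a;b)<I(u;v)$ unless the two links coincide. So the 1-link search returns $G^*$.

Theorem 9 of the report [18] asserts that links outside the minimal I-map leave the entropy unchanged. This does not hold as stated. In Theorem 3, all but $2n-3$ of the selected links lie outside the minimal I-map, and each decreases the entropy.

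The multi-link algorithm of [18] also takes a maximum clique size $\eta$. Corollary 4 shows that no choice of $\eta$ repairs the failure.

**Corollary 4** *On the model of Theorem 3, run the 1-link search among chordal graphs with cliques of size at most $\eta$, where $3\le\eta\le n$. Follow it by any forward passes under the same restriction. The result is the complete graph if $\eta=n$, and is not an I-map if $\eta<n$.*

Proof:

The restriction excludes none of the selected links until round $\eta-2$ is finished. The graph then has $(\eta-1)n-\eta(\eta-1)/2$ links, the maximum for clique size $\eta$. No further pass can add a link. If $\eta<n$, rung $\eta-1$ is still missing. □

## 5 Does a Multi-Link Lookahead Help?

The next construction uses a different mechanism. It is well known that an unobserved common cause makes its effects mutually dependent. Here the common cause is observed, but the search first places it at the far end of a long path. Linking it to any of its effects would then close a cycle that needs too many chords for one pass. The search links the effects to each other instead.

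In this section and the next, we set $\varepsilon=(5n^2)^{-16}$ and $\delta_0=\varepsilon^{12}/4$.

**Theorem 5** *Let $k\ge1$ and $n\ge k+6$. There is a ferromagnetic model on a chordal graph of treewidth 2 such that the following hold for every forward or two-way search with lookahead at most $k$ and threshold $\delta\le\delta_0$.*

1. *The search reaches a graph with a clique of size at least $n-k-3$. A forward search therefore returns such a graph.*
2. *If $\delta=\delta_0$, either kind of search returns such a graph, and the graph is not an I-map.*

Proof:

Let $t=n-k-3$ and $U=\{1,\dots,t\}$. The graph $G^*$ consists of

- the path $T$ through $1,2,\dots,n$, whose links have length 2;
- the links $(u,n)$ for $u\in U$, of length 3;
- the links $(v,n)$ for $t<v\le n-2$, of length 7.

It is a path together with one node linked to all others, so it is chordal with treewidth 2. Let $K$ be the chordal graph obtained from $T$ by completing $U$. We establish three facts and then follow the search.

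*Fact 1: Of two chordal graphs, one with more links of $T$ has a lower score.*

Build a chordal graph $G$ from the empty graph. Every addition has order at least 2. Equality holds exactly for links of $T$, and then $\sigma=1$. By Lemma 2,

$$H(G)=n\log2-\tfrac12\varepsilon^4\big(|G\cap T|+\rho\big).$$

One link of $T$ outweighs the error terms and the charge $\delta|G|\le n^2\varepsilon^{12}$.

Call a pair a *shortcut* if it is $(a,n)$ with $a\le t+1$, or $(a,n-1)$ with $a\le t$.

*Fact 2: A chordal graph that contains $T$ and a shortcut has more than $k$ links outside $K$.*

Contract $U$ to a single node. The shortcut and the contracted path form a cycle on at least $n-t=k+3$ nodes. This cycle has at least $k$ chords. The chords and the shortcut come from distinct links outside $K$.

*Fact 3: Let $G\supseteq T$ be chordal, with $\alpha$ links in $K\setminus T$ and $\beta\le k$ links outside $K$. Its score is*

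$$H(T)+\delta|T|-\big(\tfrac12\varepsilon^{12}-\delta\big)\alpha+\delta\beta-\tfrac12\varepsilon^{12}\rho,\qquad|\rho|\le\tfrac1{30}.\tag{1}$$

Consider a sequence of additions from $T$ to $G$. By (O), the paths that determine their orders use a link outside $T$. Such a path of length at most 6 has one of two forms. It may have one link of length 3 and at most one link of $T$, in which case its ends form a shortcut. Otherwise it is $u,n,u'$ with $u,u'\in U$.

By Fact 2, $G$ has no shortcut. Hence every addition has order at least 6, and equality requires both ends to be in $U$. Conversely, node $n$ has no neighbor in $U$ in the graph $G$, so it is not in the separator of an addition within $U$. Every such addition has order 6 and $\sigma=1$. Lemma 2 now gives (1).

Suppose that the current graph $G$ satisfies $G\subseteq T$ or $T\subseteq G\subsetneq K$, and that the next budget is $j$. Every candidate has at most $k$ links outside $K$. Let $G^\circ$ be a chordal candidate obtained by adding $\min(j,|K\setminus G|)$ links of $K$, those of $T$ first.

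If $G^\circ\subseteq T$, Fact 1 forces the pass to spend all $j$ changes on adding links of $T$.

Otherwise, Fact 1 forces the selected graph to contain $T$, so (1) applies to it. We have $\frac12\varepsilon^{12}-\delta\ge\frac14\varepsilon^{12}$, and $G^\circ$ has $\beta=0$. A candidate with smaller $\alpha$ than $G^\circ$ therefore loses to $G^\circ$ by more than $\varepsilon^{12}/5$. So either all $j$ changes add links of $K$, or the selected graph contains $K$.

By induction the search reaches a graph containing $K$, which proves statement 1.

If $\delta=\delta_0$, then (1) also excludes candidates with $\beta>0$. The search reaches exactly $K$, and by Fact 1 and (1) it never leaves $K$. This graph lacks the link $(1,n)$ of $G^*$. □

In this model node $n$ has large degree. Corollary 6 removes that feature by replacing the node with a row of nearly identical copies.

**Corollary 6** *Let $k\ge1$ and $n\ge k+8$. There is a ferromagnetic model on the chain graph on which every forward or two-way search with lookahead at most $k$ and threshold $\delta\le\delta_0$ reaches a clique of size at least $\lfloor(n-k-2)/2\rfloor$.*

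Proof:

Let $t=\lfloor(n-k-2)/2\rfloor$. Increasing $k$ by one if necessary, assume $n=2t+k+2$. As the *base model*, take the model of Theorem 5 on $m=t+k+3$ nodes, with the present $\varepsilon$ and without the links of length 7. Facts 1 to 3 hold for it by the same proofs.

Replace node $m$ by $Z=\{z_1,\dots,z_t\}$. Replace $(i,m)$ by $(i,z_i)$ for $i\le t$, and replace $(m-1,m)$ by $(m-1,z_t)$. Link $z_i$ to $z_{i+1}$ with the coupling $J$ given by $e^{-2J}=\varepsilon^{20}$.

List the nodes of the path $1,\dots,m-1,z_t,\dots,z_1$ alternately from its two ends. Every link then joins nodes at most two places apart. Give all remaining pairs at most two places apart the coupling $\varepsilon^{20}$. This defines a ferromagnetic model $P$ on the chain graph.

Let $P_0$ be the base model with variable $m$ repeated $t$ times. Under $P$, the variables in $Z$ disagree with probability at most $2n\varepsilon^{20}$. Given that they agree, $P$ differs from $P_0$ only through the couplings $\varepsilon^{20}$. So the total variation distance between $P$ and $P_0$ is at most $\nu=10n\varepsilon^{20}$.

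Every marginal entropy thus differs by at most $\nu n\log2+\nu\log(e/\nu)$, and every $H(G)$ by less than $\varepsilon^{13}$. The comparisons below have margin at least $\varepsilon^{12}/5$, so we may make them under $P_0$.

Under $P_0$, the entropy of $X$ is within $4n\varepsilon^2$ of $|X\setminus Z|\log2$ if $X$ misses $Z$, and of $(|X\setminus Z|+1)\log2$ otherwise. The number of cliques meeting $Z$, less the number of sepsets meeting $Z$, is the number $q$ of components of $G[Z]$. Hence $H(G)$ is within $8n^2\varepsilon^2$ of $(n-t+q)\log2$.

Each pass therefore minimizes $q$ before anything else. One change lowers $q$ by at most one. So the search grows a forest on $Z$ until some pass can connect $Z$, and from that pass on it selects graphs with $G[Z]$ connected.

For such a graph, contracting $Z$ in every clique and sepset gives a junction forest of the contracted graph $G/Z$. Thus $H(G)$ equals the entropy of $G/Z$ in the base model. A change within $Z$ does not affect $G/Z$, and any other change affects at most one of its links. Moreover, $|G|\ge t-1+|G/Z|$.

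The candidate $G^\circ$ of Theorem 5 has at most one link at $m$. It can therefore be realized by a chordal graph that attains this bound, with one change per new link. The induction of Theorem 5 now applies to $G/Z$, starting with the budget left after $Z$ is connected. It ends with $U$ complete. □

## 6 How Much Lookahead Is Enough?

Theorem 5 says nothing once $k$ reaches $n$, since a single pass can then link a node to all others. For larger $k$ we arrange that the first pass already makes an irreparable choice. It selects a matching of superfluous links which, together with true links not yet learned, has large treewidth.

We use the following known fact. There is $c_0>0$ such that, for every sufficiently large even $h$, some 3-regular graph on $h$ nodes has treewidth at least $c_0h$. Indeed, random 3-regular graphs are expanders [2], and bounded-degree expanders have linear treewidth [12].

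**Theorem 7** *There are absolute constants $c,C>0$ such that the following hold for all $n>w\ge4$ and $k\ge1$.*

1. *If $k\ge wn-w(w+1)/2$, the $k$-link search returns $G^*$ for every model faithful to a chordal graph $G^*$ of treewidth at most $w$.*
2. *If $n-k/w\ge Cw$, there is a ferromagnetic model on a chordal graph of treewidth at most $w$ on which the $k$-link search returns a clique of size at least $c(n-k/w)$.*

Proof:

In statement 1, $G^*$ is a candidate in the first pass. The graphs of least entropy are its chordal supergraphs, and among these it has the fewest links.

For statement 2, put $r=n-k/w$ and take $C$ large. If $k\le n/2$, Theorem 5 gives a clique of size at least $n/2-3\ge r/4$. So assume $k>n/2$.

*The model.* Let $h$ be the largest even integer not exceeding $r/15$, and let $s=3h/2$. Take a 3-regular graph $X$ on $h$ nodes with treewidth at least $c_0h$.

Let $\Pi$ be a path on a set $U$ of $2s$ nodes. Cut it into $h$ consecutive triples, one for each node of $X$. Represent each link of $X$ by a link between the corresponding triples, using every node of $U$ once. This gives a perfect matching $M$ with $s$ links. Contracting the triples in $\Pi\cup M$ gives a supergraph of $X$, so $\Pi\cup M$ has treewidth at least $c_0h$.

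Give both nodes $u$ of the $i$th link of $M$ the angle $\theta_u=i\pi/(2s+2)$. Let $L=s+3$, take further nodes $y_0,\dots,y_L$, and write $z=y_{L-1}$ and $z'=y_L$. The set $B=U\cup\{y_0,\dots,y_L\}$ has $3s+4$ nodes.

On the other nodes, choose a chordal graph $Q$ of treewidth at most $w$ with exactly $k-4s-3$ links. This number is nonnegative, since $s\le n/10$ and $k>n/2$. It is at most the maximum possible number, since

$$w(n-3s-4)-w(w+1)/2\ \ge\ w(n-r)=k.$$

Every smaller number of links occurs along a sequence of additions, so $Q$ exists.

The graph $G^*$ consists of the following links.

- Length 2: the links of $Q$, the links $(y_0,u)$ for $u\in U$, and the path $y_0,\dots,y_L$. These form a chordal graph $T$ with exactly $k-s$ links.
- Length 3: for each $u\in U$, the link $(u,z)$ with weight $\cos\theta_u$ and the link $(u,z')$ with weight $\sin\theta_u$.
- Length 7: the links of $\Pi$, and the links $(y_0,y_i)$ for $2\le i\le L$.

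In $G^*[B]$, node $y_0$ is linked to all others. The rest consists of $\Pi$, two adjacent nodes linked to all of $U$, and a path hanging from $z$. Hence $G^*[B]$ is chordal with largest clique of size 5, and $G^*$ is chordal with treewidth at most $w$.

*The first pass.* The graph $T$ is a candidate. By the argument for Fact 1, the selected graph contains $T$, and so has at most $s$ other links. Let $G$ be any candidate of this kind.

Consider a path in $G^*$ with one link of length 3, at most one link of $T$, and no other link. Its ends are $(u,z)$, $(u,z')$, $(u,y_{L-2})$, $(y_0,z)$ or $(y_0,z')$, where $u\in U$. In the tree $T[B]$, each of these pairs is at least $L-1$ links apart. Linking such a pair would close a cycle with at least $L-3=s$ chords, and so would take at least $s+1$ links outside $T$. Thus $G$ links none of these pairs.

By (O), every addition from $T$ to $G$ has order at least 6. Order 6 requires a path of two links of length 3. As $z$ and $z'$ are already linked, both ends must then lie in $U$. Conversely, neither $z$ nor $z'$ is in the separator of an addition $(u,u')$ within $U$. Such an addition has order 6 and

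$$\sigma=\cos\theta_u\cos\theta_{u'}+\sin\theta_u\sin\theta_{u'}=\cos(\theta_u-\theta_{u'}).$$

By Lemma 2,

$$H(T)-H(G)=\frac{\varepsilon^{12}}2\Big(\sum_{(u,u')\in G[U]}\cos^2(\theta_u-\theta_{u'})+\rho\Big).$$

The sum has at most $s$ terms. A link of $M$ contributes 1. Any other link contributes at most $1-(s+1)^{-2}$, because $\sin x\ge2x/\pi$ on $[0,\pi/2]$. This gap exceeds twice the bound on $|\rho|$. The graph $T\cup M$ is chordal, since $M$ only creates triangles at $y_0$. So the first pass selects exactly $T\cup M$.

*The later passes.* The sets $B$ and $N\setminus B$ are independent. Splitting every clique and sepset accordingly gives $H(G)=H(G[B])+H(G[N\setminus B])$ for every chordal $G$. Since ties favor fewer links, no pass links the two sets.

Suppose that a link $(a,b)$ of $G^*$ is missing from the current graph. Both its ends lie in $B$. Linking $a$ to all other nodes of $B$ preserves chordality and takes at most $3s+3\le k$ links. One of the corresponding additions is $(a,b)$ itself, so by faithfulness the entropy strictly decreases.

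The search therefore cannot halt before its graph contains $G^*$. The returned graph is chordal and contains $\Pi\cup M$. It has a clique of size greater than $c_0h\ge c_0r/30$. □

For fixed $w\ge4$, Theorem 7 shows that cliques of size $o(n)$ can be guaranteed only if $k\ge(1-o(1))wn$. Cliques of bounded size can be guaranteed only if $k\ge wn-O(1)$.

## 7 Discussion

In this paper, we studied the cliques built by minimum entropy search on positive, faithful, decomposable models. A single-link search with no threshold is exact on forests, yet it can return the complete graph at treewidth 2. At that treewidth, a lookahead of $k$ links can still build a clique of size $n-k-3$. At each fixed treewidth $w\ge4$, the $k$-link search needs essentially the lookahead of an exhaustive search to guarantee small cliques.

These bounds concern the greedy search and do not show that the learning problem is hard. Models of fixed treewidth can be learned in polynomial time by other methods [15].

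We assumed exact marginals, as in the asymptotic analysis of [18]. Theorems 3 and 5 and Corollary 6 rest on finitely many strict inequalities. For each fixed model, the same cliques are therefore built with probability tending to one as the database grows. This also holds under the description length metric, whose penalty per case tends to zero.

The decrements in our examples are very small, and we have not optimized their exponents. Some smallness is unavoidable. The score never increases during a search, so every visited graph has at most $(n\log2)/\delta$ links when $\delta>0$. A clique of linear size thus requires $\delta=O(1/n)$.

Two questions remain open. For $w=2$ and $w=3$, the lookahead needed to guarantee sublinear cliques lies between $(1-o(1))n$ and $wn$, and we have not determined the constant. Also, the proof of Theorem 7 uses the fact that links are never deleted. For a two-way search, our lower bound on the lookahead is only $(1-o(1))n$.
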